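# Four Taxa Maximum Likelihood under a Molecular Clock, without Computer Algebra

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Chor, Khetan and Snir (2003) solved the maximum likelihood (ML) problem for the two rooted topologies on four taxa, the *fork* and the *comb*, with symmetric two state characters under a molecular clock (MC). Their derivation depends on symbolic algebra software. We give short proofs that can be checked by hand. As in their work, the equalities that define each model are imposed, but the inequalities on edge lengths are not.

For the fork, the likelihood is a product of three binomial likelihoods. This gives the closed form solution, and its uniqueness, whenever that formula is defined. For the comb with positive pattern counts, the log-sum inequality shows that there is a unique critical point with positive pattern probabilities, and that it is the global maximum. For generic data, the comb solution is determined by a root of a degree 9 polynomial with Galois group $S_9$, so it has no expression by radicals. We prove this by letting two counts tend to zero, which reduces the problem to quadratic equations.

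**Keywords:** Maximum likelihood, phylogenetic trees, molecular clock, 2-state model, log-sum inequality, Galois group

## 1. INTRODUCTION

Maximum likelihood [11] selects the weighted evolutionary tree under which a given alignment is most probable. In practice the weights are found by local search, so it matters whether a local maximum must be global. Without a molecular clock this can fail already on four taxa [17, 4]. Exact solutions are known for only a few small models. Yang [18] treated three taxa with two states under MC, and Chor, Hendy and Penny [5] extended his solution. More recently, Hill, Roch and Rodriguez [14] solved the two state triplet without a clock. Alonso and Álvarez [2] gave a computer assisted proof of uniqueness for Jukes–Cantor clock triplets, under inequalities on the data.

Four taxa under MC were settled by Chor, Khetan and Snir [6], with journal versions in [8, 9, 7]. Their result has three parts:

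1. The ML fork is unique, and is a rational function of the data.
2. The ML comb is obtained from a root of a degree 9 polynomial with Galois group $S_9$, and so has no closed form.
3. For positive counts, the comb likelihood has a unique critical point in the valid region.

In [6], the fork equations are solved by `Maple`. The comb is handled with Gröbner bases, saturation and a resultant, which produce a polynomial with 3891 terms. The proof of uniqueness for the comb is omitted there and appears in [7]. Hoşten, Khetan and Sturmfels [15] confirmed by machine that the two models have one and nine complex critical points, respectively.

In this work we prove all three parts without machine computation. We take as coordinates the probability that taxa 1 and 2 differ and the probability that taxa 3 and 4 differ. In these coordinates the fork likelihood factors. For the comb, we compare a critical point directly with any other point, so uniqueness requires no elimination or root counting. The degree 9 and the group $S_9$ both come from one degeneration of the data, in which the critical points fall into explicit families of sizes $1,2,4,2$. We never expand the degree 9 polynomial, and so we do not rederive the size of its coefficients reported in [6].

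Several ingredients come from earlier work. The independence behind our coordinates is one of the invariants of Cavender and Felsenstein [3]. The uniqueness proof uses the logarithmic convexity familiar from geometric programming [10]. Sorting critical points according to zeros in the data is due to Gross and Rodriguez [12], who use it to bound their number from below; see also [1]. Our matching upper bound is a residue argument in the spirit of Sattelberger and van der Veer [16]. The irreducibility argument follows [15, Proposition 3]. Galois groups of other likelihood equations have been computed numerically in [13]. Our comparison of methods is with [6], as we know the journal versions only from their abstracts.

Section 2 fixes the notation, and Section 3 derives the coordinates. Sections 4 and 5 treat the fork and the comb, and Section 6 concludes. The Appendix proves the statement on the degree and the Galois group.

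## 2. DEFINITIONS AND NOTATIONS

A two state character evolves along a tree with leaves $1,2,3,4$. An edge of length $q$ changes the state with probability $\frac12(1-\exp(-2q))$, independently of the other edges. The same formula then gives the probability that two leaves at distance $q$ differ. Under MC, all leaves are equally far from the root. Up to relabeling, the rooted topologies are the *fork* $(12)(34)$ and the *comb* $(((12)3)4)$.

The *pattern* of a character is the set $\alpha\subseteq\{1,2,3\}$ of taxa whose state differs from that of taxon 4. We write $s_\alpha$ for its probability and $\hat s_\alpha\ge 0$ for its count in the alignment. Following [6], $\mathbf s=(s_\alpha)$ is the *expected spec* and $\hat{\mathbf s}=(\hat s_\alpha)$ is the *observed spec*. Subscripts are concatenated, so $s_{13}$ stands for $s_{\{1,3\}}$.

## 3. MAXIMUM LIKELIHOOD ON FOUR TAXA TREES

### 3.1 The ML Problem

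The likelihood is
$$L(\mathbf s)=\prod_\alpha s_\alpha^{\hat s_\alpha},$$
with the convention $0^0=1$. A *local ML point* is a local maximum at which $L>0$.

As in [6, Section 3.1], we maximize $L$ over the probability vectors that satisfy the equalities of the given topology, without requiring nonnegative edge lengths. Whenever the maximizer does come from a tree, that tree is the ML tree for the topology.

### 3.2 Simplifying Identities

Let
$$a=s_1+s_2+s_{13}+s_{23},\qquad b=s_3+s_{123}+s_{13}+s_{23}.$$
Thus $a$ is the probability that taxa 1 and 2 differ, and $b$ is the probability that taxa 3 and 4 differ.

**Claim 1.** *Both the MC-fork and the MC-comb satisfy*
$$
\begin{aligned}
s_1=s_2&=\tfrac12a(1-b), &\qquad s_{13}=s_{23}&=\tfrac12ab,\\
s_\emptyset+s_{12}&=(1-a)(1-b), & s_3+s_{123}&=(1-a)b.
\end{aligned}\tag{1}
$$
*In addition, the fork satisfies*
$$s_3=s_{123},\tag{2}$$
*and the comb satisfies the two equivalent identities*
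$$s_{12}+s_{123}=b-\tfrac a2,\qquad s_\emptyset+s_3=1-b-\tfrac a2.\tag{3}$$

*Proof.* The path from 1 to 2 shares no edge with the path from 3 to 4. Hence the events defining $a$ and $b$ are independent. Interchanging taxa 1 and 2 preserves the weighted tree, so $s_1=s_2$ and $s_{13}=s_{23}$. Together these facts give (1).

In the fork we may also interchange taxa 3 and 4, which gives (2). In the comb, taxa 1 and 3 are equally far from taxon 4, so $s_1+s_{13}+s_{12}+s_{123}=b$. Since $s_1+s_{13}=a/2$, this gives (3). □

The *fork model* is the set of probability vectors satisfying (1) and (2). The *comb model* is the set of those satisfying (1) and (3). These are the two three-parameter families over which [6] optimizes.

## 4. SOLVING THE MC-FORK

**Theorem 1.** *Assume $\hat s_\emptyset+\hat s_{12}>0$. Put $c=\sum_\alpha\hat s_\alpha$ and*
$$m=\hat s_1+\hat s_2+\hat s_{13}+\hat s_{23},\qquad n=\hat s_3+\hat s_{123}+\hat s_{13}+\hat s_{23}.$$
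*The fork model has a unique local and global ML point, namely*
$$s_1=s_2=\frac{m(c-n)}{2c^2},\qquad s_3=s_{123}=\frac{(c-m)n}{2c^2},\qquad s_{13}=s_{23}=\frac{mn}{2c^2},$$
$$s_\alpha=\frac{(c-m)(c-n)}{c^2}\cdot\frac{\hat s_\alpha}{\hat s_\emptyset+\hat s_{12}}\qquad(\alpha=\emptyset,12).$$

*Proof.* Write $s_{12}=(1-a)(1-b)d$. By (1) and (2), the model is parametrized by $(a,b,d)\in[0,1]^3$. Up to a positive constant,
$$L=a^m(1-a)^{c-m}\cdot b^n(1-b)^{c-n}\cdot d^{\hat s_{12}}(1-d)^{\hat s_\emptyset}.$$
For $i,j\ge0$ with $i+j>0$, the function $x^i(1-x)^j$ on $[0,1]$ increases strictly up to $i/(i+j)$ and then decreases strictly. So the only local ML point is
$$a=\frac mc,\qquad b=\frac nc,\qquad d=\frac{\hat s_{12}}{\hat s_\emptyset+\hat s_{12}},$$
and it is global. Substituting into (1) and (2) gives the formulas. □

When expanded, these are the formulas of [6, Theorem 3], except that a leading minus sign is missing from the expression for $s_1$ printed there. Our hypothesis says exactly that the denominator in that theorem is nonzero.

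## 5. SOLVING THE MC-COMB

By (1) and (3), we may use $a$, $b$ and $t=s_{12}$ as coordinates on the comb model. Then $s_1,s_2,s_{13},s_{23}$ are given by (1), and
$$
\begin{aligned}
s_{12}&=t, &\qquad s_\emptyset&=(1-a)(1-b)-t,\\
s_3&=t+\tfrac a2-ab, & s_{123}&=b-\tfrac a2-t.
\end{aligned}\tag{4}
$$
The variables used in [6] are $t_0=s_\emptyset$, $t_1=1-2a$ and $t_2=1-2b$. A *critical point* is a point $(a,b,t)$ at which every $s_\alpha$ is nonzero and $\nabla\ln L=0$.

**Theorem 2.** *Regard the counts as indeterminates, and let $F$ be the field of rational functions in them over $\mathbb Q$. The comb likelihood has exactly nine critical points over the algebraic closure of $F$. Their $b$-coordinates are the roots of an irreducible polynomial $E$ of degree 9, whose coefficients are polynomials in the counts. At these points, $a$ and $t$ are polynomials in $b$ with coefficients in $F$. The Galois group of $E$ over $F$ is $S_9$, so no root of $E$ can be expressed by radicals in the counts.*

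*For numerical counts, every critical point satisfies $E(b)=0$, and it satisfies the formulas for $a$ and $t$ whenever their denominators are nonzero.*

The proof is in the Appendix. The next theorem, whose proof is independent of it, shows that exactly one critical point is a probability vector.

**Theorem 3.** *Assume that all $\hat s_\alpha$ are positive. Then $L$ has exactly one critical point at which all $s_\alpha$ are positive. This is the unique local and global ML point of the comb model.*

*Proof.* The model is compact and contains the uniform vector, and $L$ vanishes when some $s_\alpha$ does. So a global maximum exists, and every local ML point is a positive critical point. It remains to show that if $\mathbf s$ is a positive critical point and $\mathbf s'\ne\mathbf s$ is any other positive point of the model, then $L(\mathbf s')<L(\mathbf s)$. We will find a direction at $\mathbf s$ in which the derivative of each $\ln s_\alpha$ is at least $\ln(s'_\alpha/s_\alpha)$.

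For a function that is positive at both points, write $f$ and $f'$ for its two values. Write $\dot f$ for its derivative at $\mathbf s$ in the direction
$$\dot a=a\ln(a'/a),\qquad \dot b=b'-b,\qquad \dot t\ \text{ to be chosen}.$$
Define its *excess* by
$$e(f)=\dot f-f\ln(f'/f).$$
Then
$$e(fg)=g\,e(f)+f\,e(g),\qquad e(f+g)\le e(f)+e(g).\tag{5}$$
The first rule is the product rule. The second is the log-sum inequality
$$f\ln\frac{f'}f+g\ln\frac{g'}g\le(f+g)\ln\frac{f'+g'}{f+g},$$
which is the concavity of $\ln$.

Positive constants have excess zero, and so do $a$ and $a/2$. By the second rule, subtracting $a$ or $a/2$ from a function therefore cannot lower its excess. Also, $b$ and $1-b$ have nonnegative excess, because $\ln x\le x-1$. Hence
$$a,\quad 1-a,\quad b,\quad 1-b,\quad b-\tfrac a2,\quad 1-b-\tfrac a2$$
all have nonnegative excess, and by the first rule so do their products. (Each of the six is a sum of pattern probabilities, so it is positive at both points.)

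It follows that every right-hand side in (1) and (3) has nonnegative excess, for any choice of $\dot t$. Thus $e(s_\alpha)\ge0$ for $\alpha=1,2,13,23$, and
$$e(s_\alpha)+e(s_\beta)\ge e(s_\alpha+s_\beta)\ge0\qquad\text{for }\alpha\in\{12,3\},\ \beta\in\{\emptyset,123\}.$$
By (4), both $e(s_{12})$ and $e(s_3)$ have the form $\dot t+\text{constant}$. Choose $\dot t$ so that the smaller of the two is zero. The last display then shows that all eight excesses $e(s_\alpha)$ are nonnegative.

They are not all zero. Indeed, $\sum_\alpha\dot s_\alpha=0$ and $\mathbf s'\neq\mathbf s$, so
$$\sum_\alpha e(s_\alpha)=-\sum_\alpha s_\alpha\ln\frac{s'_\alpha}{s_\alpha}>\sum_\alpha(s_\alpha-s'_\alpha)=0 .$$
Finally, $\mathbf s$ is critical, so $\sum_\alpha\hat s_\alpha\dot s_\alpha/s_\alpha=0$. Therefore
$$\ln L(\mathbf s)-\ln L(\mathbf s')=\sum_\alpha\frac{\hat s_\alpha}{s_\alpha}\,e(s_\alpha)>0 .\qquad\square$$

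## 6. CONCLUDING REMARKS

The two topologies share the $2\times2$ independence table (1), and differ in a single linear identity. For the fork, that identity is compatible with a factorization of the likelihood. For the comb, it couples two cells of the table. This rules out a solution by radicals, but it preserves enough logarithmic convexity for uniqueness. It would be interesting to know whether the argument of Theorem 3 extends to combs with more taxa.

## APPENDIX

## A. COMB DETAILS

Besides elementary algebra and Galois theory, we use two textbook facts.

- **Newton–Puiseux.** The Puiseux series in $\varepsilon$ over an algebraically closed field of characteristic zero form an algebraically closed field.
- **Hensel.** Consider a square system of equations depending on $\varepsilon$. A *simple* solution at $\varepsilon=0$, meaning one with invertible Jacobian, is the constant term of a power series solution. It is the constant term of no other solution in Puiseux series of nonnegative order.

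The likelihood depends on the counts only through
$$A=\hat s_1+\hat s_2,\quad B=\hat s_{13}+\hat s_{23},\quad C=\hat s_{12},\quad D=\hat s_{123},\quad U=\hat s_\emptyset,\quad V=\hat s_3 .$$
Adjoining further indeterminates does not change a Galois group, so we may take $F=\mathbb Q(A,B,C,D,U,V)$. Put $\varepsilon=U$, $\tau=V/U$ and $K=\mathbb Q(A,B,C,D,\tau)$, so that $F=K(\varepsilon)$. Let
$$\varphi=A\ln s_1+B\ln s_{13}+C\ln s_{12}+D\ln s_{123}.$$
We use only the derivatives of $\varphi$, which are rational functions. With two extra unknowns $u$ and $v$, the critical equations become
$$\nabla\varphi+u\nabla s_\emptyset+v\nabla s_3=0,\qquad u\,s_\emptyset=\varepsilon,\qquad v\,s_3=\tau\varepsilon,\tag{6}$$
to be solved where $s_1s_{13}s_{12}s_{123}\neq0$. The $b$- and $t$-components of the first equation give
$$u=\varphi_b+a\varphi_t,\qquad v=u-\varphi_t.\tag{7}$$
In particular, $\nabla s_\emptyset$ and $\nabla s_3$ are linearly independent everywhere.

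**Lemma 1.** *At $\varepsilon=0$, system (6) has exactly nine solutions over $\bar K$. They are simple, and their $b$-coordinates are not all equal. The group $H$ of permutations induced on them by $\mathrm{Gal}(\bar K/K)$ has orbits of sizes $1,2,4,2$. It contains the transposition of each orbit of size two.*

*Proof.* For $I\subseteq\{\emptyset,3\}$, let $Z_I$ be the set on which $s_\alpha=0$ for all $\alpha\in I$. At $\varepsilon=0$ we have $us_\emptyset=vs_3=0$. So the solutions are exactly the critical points of $\varphi$ on the four sets $Z_I$, with $u$ and $v$ as Lagrange multipliers.

On each of these sets the variables separate. Write $\psi_{i,j,k}(x)=x^i(1-x)^j(1-2x)^k$. Substitution into (1) and (4) gives the following table, up to constant factors.

| Equations of $Z_I$ | Substitution | $\exp\varphi$ | Critical points |
|---|---|---|---|
| none | $a=2bx,\ t=by$ | $x^{A+B}y^C(1-x-y)^D\cdot b^{A+2B+C+D}(1-b)^A$ | 1 |
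| $s_3=0$ | $t=a(b-\frac12)$ | $a^{A+B+C}(1-a)^D\cdot\psi_{B+D,\,A,\,C}(b)$ | 2 |
| $s_\emptyset=0$ | $t=(1-a)(1-b)$ | $\psi_{A+B,\,D,\,C}(a/2)\cdot\psi_{B,\,A+C,\,D}(b)$ | 4 |
| $s_\emptyset=s_3=0$ | $a=2(1-b),\ t=(1-b)(2b-1)$ | $\psi_{B+D,\,2A+B+C,\,C+D}(b)$ | 2 |

In the last three rows we used, respectively, $s_{123}=(1-a)b$, $s_{123}=(2b-1)(1-\frac a2)$ and $s_{123}=b(2b-1)$.

Each factor other than a $\psi$ is a binomial or trinomial likelihood. It has one critical point, which is nondegenerate and defined over $K$. The critical points of $\psi_{i,j,k}$ are the roots of
$$2(i+j+k)x^2-(3i+j+2k)x+i .$$
This quadratic does not vanish at $0$, $\frac12$ or $1$, and its discriminant is $(i+j+2k)^2-4ij\ne0$. So each $\psi$ has two nondegenerate critical points, which gives the last column.

Each of the four triples $(i,j,k)$ in the table consists of independent linear forms in $(A,B,C,D)$. Its discriminant is therefore a quadratic form of rank 3, hence irreducible, and its kernel is the line $i=j=k=0$. In order of appearance, these lines are spanned by
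$$(0,1,0,-1),\qquad(1,-1,0,0),\qquad(1,0,-1,0),\qquad(1,-1,-1,1).$$
So no two discriminants are proportional. By unique factorization, no nonempty product of them is a square in $K$. The Galois group can thus change the signs of the four square roots independently, which gives the description of $H$. Moreover, the $b$-coordinates in the four rows generate four different fields over $K$. Hence no point occurs in two rows, and there are nine solutions.

It remains to check simplicity. Consider a solution in the row of $I$. For $\alpha\notin I$ we have $s_\alpha\ne0$, and for $\alpha\in I$ the multiplier of $s_\alpha$ is nonzero, since otherwise the point would occur in a second row. Now take a vector in the kernel of the Jacobian of (6). The last two equations say that its $(a,b,t)$-part is tangent to $Z_I$, and that the multipliers of the $s_\alpha$ with $\alpha\notin I$ do not vary. Pairing the linearized first equation with tangent vectors of $Z_I$ then puts this part in the kernel of the Hessian of $\varphi|_{Z_I}$. So this part is zero, and by (7) the whole vector is zero. □

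Let $\Omega$ be the field of Puiseux series in $\varepsilon$ over $\bar K$. It is algebraically closed and contains $F$.

**Lemma 2.** *System (6) has exactly nine solutions over $\Omega$. They are power series whose constant terms are the solutions in Lemma 1.*

*Proof.* By Hensel's lemma, it suffices to show that every solution over $\Omega$ specializes to a solution at $\varepsilon=0$. Take the inner product of the first equation in (6) with $d(a,b,t)/d\varepsilon$. With primes now denoting $d/d\varepsilon$, we get
$$A\frac{s_1'}{s_1}+B\frac{s_{13}'}{s_{13}}+C\frac{s_{12}'}{s_{12}}+D\frac{s_{123}'}{s_{123}}+\varepsilon\frac{s_\emptyset'}{s_\emptyset}+\tau\varepsilon\frac{s_3'}{s_3}=0 .$$
Every nonzero $f\in\Omega$ satisfies $f'/f=(\operatorname{ord}f)\,\varepsilon^{-1}+\text{higher terms}$. The coefficient of $\varepsilon^{-1}$ above therefore gives
$$A\operatorname{ord}s_1+B\operatorname{ord}s_{13}+C\operatorname{ord}s_{12}+D\operatorname{ord}s_{123}=0 .$$
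The orders are rational numbers and $A,B,C,D$ are indeterminates, so all four orders are zero. Consequently
$$a=2(s_1+s_{13}),\qquad b=s_1+s_{13}+s_{12}+s_{123},\qquad t=s_{12}$$
have nonnegative order, and by (7) so do $u$ and $v$. We may thus set $\varepsilon=0$, and $s_1s_{13}s_{12}s_{123}$ remains nonzero. □

*Proof of Theorem 2.* We first show that the nine critical points are conjugate over $F$. Let $R$ be the ring $\mathbb Q[a,b,t,A,B,C,D,U,V]$ with all $s_\alpha$ inverted, modulo the three equations $\nabla\ln L=0$. These equations are linear in the counts. The Jacobian determinant of $(s_1,s_{13},s_{12})$ with respect to $(a,b,t)$ is $a/4$, which is invertible because $s_1$ is. So the equations simply express $A,B,C$ in terms of the other variables. Hence $R$ is a localization of $\mathbb Q[a,b,t,D,U,V]$, and is a domain.

Invert all nonzero polynomials in the counts to obtain a finitely generated $F$-algebra $M$. By Lemma 2, $M$ has exactly nine $F$-homomorphisms to $\Omega$. In particular it is nonzero, so it is a domain containing $R$. Having finitely many points, it is a field, and $[M:F]=9$. Thus the Galois group $G$ of its normal closure permutes the nine critical points transitively.

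Next, $\mathrm{Gal}(\bar K/K)$ acts on power series coefficientwise and fixes $F$. It permutes the nine solutions as it permutes their constant terms, so $G\supseteq H$.

Call two solutions *equivalent* if they are equal or their transposition lies in $G$. This is a $G$-invariant equivalence relation, so all its classes have the same size. Since $H$ contains a transposition, that size is 3 or 9. Suppose it is 3. The class containing an $H$-orbit of size two is $H$-invariant, so its third element is the unique fixed point of $H$. Both orbits of size two then lie in the class of that fixed point, which gives a class with five elements, a contradiction. So $G$ contains every transposition, and $G=S_9$.

Finally, the $b$-coordinates are not all equal, so $b\notin F$. The stabilizer $S_8$ is a maximal subgroup of $S_9$, so $M=F(b)$. Let $E$ be the minimal polynomial of $b$, with denominators cleared. It has degree 9 and Galois group $S_9$, which is not solvable, and $a,t\in F[b]$. After clearing denominators, these identities hold in $R\subseteq M$. They therefore hold at every critical point for all numerical counts. □
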